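# Secrecy Capacity of the Gaussian Interference Channel at All Gains: An Approximation and Its Arithmetic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the real two-user Gaussian interference channel with confidential messages. For all gains and powers, an explicit polygon approximates the secrecy capacity region to within $O(1+nq^{-1/12})$ bits, under weak or strong secrecy. Here $n$ is the strength of the weakest link in bits, and $q$ is the least height of a fraction that closely approximates the cross ratio $\lambda$ of the gains. The gap is therefore an absolute constant, with no outage set, throughout the weak interference regime, and in every regime once $|\log|\lambda||\ge 12\log n$. A converse for links of comparable strength shows that this $\log\log\mathrm{SNR}$ threshold has the right order. For fixed nonzero gains, the sum secure degrees of freedom equal $2/3$ if and only if $\lambda$ is irrational.

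## I. Introduction

Liu et al. [2] gave a random-coding inner bound for the interference channel with confidential messages. He and Yener [3] showed that structured jamming yields positive secure degrees of freedom (s.d.o.f.). Xie and Ulukus found the sum s.d.o.f. $2/3$ [4] and the s.d.o.f. region [5], both for almost all gains. At finite SNR, Babaheidarian, Salimi and Papadimitratos [1] used nested lattices and compute-and-forward to obtain weakly secure rates in the weak and moderately weak regimes. Their decoding step excludes rational effective gains, and they give no finite-SNR converse.

Chen [6], [7] later approximated the sum capacity within a constant in a regime where jamming is unnecessary. He also found the secure sum generalized degrees of freedom of the symmetric channel for almost all coefficients. Chen and Geng [8] obtained the analogous result for a single message with a helper. For that model, Fritschek and Wunder [9] gave a layered scheme that is insensitive to rationality but loses a constant in each layer. Without secrecy, the constant-gap alignment results of [10], [11] discard an outage set of gains, whose measure is traded against the gap.

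We approximate the whole secrecy capacity region, for arbitrary link strengths, with a gap bound that holds at every gain. Near a fraction of height $q$, alignment with ordinary constellations uses about $n/\log q$ digits, and the carry in each digit costs a constant. Our main device is to chain the two jamming signals, so that each transmitter's jamming digits absorb the carries left by the other's. This reduces the cost per digit to a negative power of $q$. We also prove that a cost of this form is unavoidable.

Several ingredients come from earlier work. The split into private, middle and common signals follows [7], [8]. Constellations with several generators come from real alignment [14], and inputs given by digit expansions appear in [3], [12], [13]. Our averaging over generators is in the style of Kaufman's projection argument [15]. Sumset inequalities were applied at rational gains, without secrecy, in [12], [13].

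Section II gives the model and Section III the results. Section IV presents the scheme and its security analysis. Sections V and VI prove the two converses, and Section VII concludes.

## II. Problem Statement

Throughout, $\{i,j\}=\{1,2\}$ and logarithms are binary. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants. Over $N$ channel uses, receiver $i$ observes
$$\mathbf y_i=h_{ii}\mathbf x_i+h_{ji}\mathbf x_j+\mathbf z_i .$$
The gains are real and known to all nodes, the noise is i.i.d. standard Gaussian, and $\|\mathbf x_i\|^2\le NP$. The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. The encoders use independent private randomness.

**Definition 1 (Secure rates).** A rate pair is achievable if there are codes whose error probabilities and normalized leakages $\frac1N I(W_i;\mathbf y_j)$ tend to zero. Secrecy is *strong* if $I(W_i;\mathbf y_j)\to0$. The closure of the set of achievable pairs is $\mathcal C$.

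Put $X_i=\mathbf x_i/\sqrt P$. For each of the four links, put $g=h\sqrt P$ if $h^2P\ge1$, and $g=1$ otherwise. Define
$$n_i=\log|g_{ii}|,\qquad m_i=\log|g_{ij}|,\qquad n=\min(n_1,n_2,m_1,m_2).$$
In the *weak* regime of [1], both ratios $m_j/n_i$ lie in $[1/2,2/3)$. In the *moderately weak* regime, both lie in $[2/3,1)$.

**Definition 2 (Cross ratio and height).** Let
$$\lambda=\frac{g_{11}g_{22}}{g_{12}g_{21}},\qquad \Delta=\log|\lambda|,$$
and let $\xi$ be whichever of $\lambda,1/\lambda$ has modulus at most one. The *height* $q$ of the channel is the least positive integer such that
$$|q\xi-p|\le2^{-n/4}\quad\text{for some integer }p\ne0. \tag{1}$$

Such a $q$ always exists. If $n\ge4$, then $p/q$ is in lowest terms, $|p|\le q$ and $q|\xi|\ge1/2$. In that case
$$|\Delta|\le\log(2q). \tag{2}$$

We will use the quantized outputs $\bar Y_i=\lfloor g_{ii}X_i+g_{ji}X_j\rfloor$ and two standard facts.

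**Lemma 1.** (a) If a random vector $Z\in\mathbb Z^N$ satisfies $\mathbb E\|Z-f(S)\|^2=O(N4^t)$ for some function $f$ and some $t\ge0$, then $H(Z|S)\le N(t+O(1))$.

(b) If $(W,S,X_1,X_2)$ is independent of the noise, then $|I(W;\mathbf y_i|S)-I(W;\bar Y_i|S)|=O(N)$.

*Proof.* For (a), apply the maximum-entropy bound to $Z-\lfloor f(S)\rfloor$. For (b), note that $\mathbb E\|\mathbf y_i-\bar Y_i\|^2=O(N)$. Hence $H(\bar Y_i|\mathbf y_i)=O(N)$, and $I(W;\mathbf y_i|\bar Y_i,S)\le h(\mathbf y_i-\bar Y_i)-h(\mathbf z_i)=O(N)$. ∎

## III. Main Results

Define
$$e_i=n_i-m_i,\qquad \pi_i=e_i^+,\qquad \sigma_i=(e_i+\pi_j)^+=\max(0,e_i,\Delta),$$
$$a_i=\min(m_i,n_j),\qquad A_i=a_i+e_i,\qquad B_i=a_i-e_j,\qquad T_i=\max(A_i,B_i).$$
Here $a_i$ is the highest level at receiver $j$ at which message $i$ can be jammed. That message signal and its jamming signal reach receiver $i$ at levels $A_i$ and $B_i$.

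Since $A_i=\min(n_i,m_j+\Delta)$ and $B_i=\min(n_i-\Delta,m_j)$, the level $a_j$ lies between $A_i$ and $B_i$, and $A_i-B_i=\Delta$. Thus $T_i-a_j$ and $T_i-e_i-a_i$ both lie in $[0,|\Delta|]$. With $\tau_i=T_i-\pi_i$ and $\nu_i=\sigma_i-\pi_i$, we get
$$n\le\tau_i\le n+|\Delta|,\qquad 0\le\nu_i\le|\Delta|. \tag{3}$$

Let $\mathcal R$ be the set of nonnegative pairs such that, for $i=1,2$,
$$\begin{aligned}
R_i&\le A_i^+, &&\text{(4a)}\\
R_i&\le\max(\sigma_i,B_i), &&\text{(4b)}\\
2R_i&\le T_i+\sigma_i, &&\text{(4c)}\\
R_1+R_2&\le\pi_j+\max(\pi_i,a_j), &&\text{(4d)}\\
R_1+R_2&\le\max(\pi_1,B_1)+\max(\pi_2,B_2), &&\text{(4e)}\\
2R_i+R_j&\le T_i+\pi_1+\pi_2. &&\text{(4f)}
\end{aligned}$$

**Theorem 1.** Let $G=1+nq^{-1/12}$. There is an absolute constant $C$ such that, for all real gains and all $P>0$:

1. If $(R_1,R_2)\in\mathcal R$, then $((R_1-CG)^+,(R_2-CG)^+)$ is achievable with strong secrecy.
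2. If $(R_1,R_2)\in\mathcal C$, then $((R_1-C)^+,(R_2-C)^+)\in\mathcal R$.

The two parts are proved in Sections IV and V. The next theorem, proved in Section VI, shows that an arithmetic term is needed.

**Theorem 2.** Suppose that $h^2P\ge1$ on all four links, and that $|\xi-p'/q'|\le2^{-n}$ for integers with $1\le|p'|\le q'$. Let $b=\max(n_1,n_2,m_1,m_2)-n$. Then every pair in $\mathcal C$ satisfies
$$2R_i+R_j\le n-\frac{n}{(2q')^{224}}+C(1+b+\log q'),\qquad i=1,2.$$

For comparison, $\mathcal R$ is within $O(b)$ of the region $\{2R_1+R_2\le n,\ R_1+2R_2\le n\}$.

**Corollary 1 (No outage set).** The regions $\mathcal C$ and $\mathcal R$ are within an absolute constant for every channel in the weak regime, and for every channel with $|\Delta|\ge12\log n$. The last statement becomes false if $12$ is replaced by $1/500$, even within the moderately weak regime.

*Proof.* By (2), $G=O(1+n2^{-|\Delta|/12})$. In the weak regime, $\Delta>(m_1+m_2)/2\ge n$. This proves the positive statements. For the last one, take $t=\lceil n^{1/500}\rceil$, $g_{12}=g_{21}=2^n$ and $g_{11}=g_{22}=2^n\sqrt t$. Then $\lambda=t$, and Theorem 2 gives a gap of at least $\sqrt n$ for large $n$. ∎

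**Corollary 2 (The remaining gains).** For $n\ge4$, the gap is an absolute constant unless $\xi$ lies within $2^{-n/4}$ of a nonzero fraction with denominator at most $n^{12}$.

*Proof.* Outside this set, $q>n^{12}$ and so $G\le2$. ∎

**Corollary 3 (Fixed gains).** Fix four nonzero gains and let $P\to\infty$.

- If $\lambda$ is irrational, the s.d.o.f. region is $\{2d_1+d_2\le1,\ d_1+2d_2\le1\}$. If moreover $\lambda$ is not a Liouville number, the gap is an absolute constant for all large $P$.
- If $\xi=p'/q'$ in lowest terms, every limit point of the sum capacity divided by $\frac12\log P$ lies between $\frac23-C(q')^{-1/12}$ and $\frac23-\frac23(2q')^{-224}$.

*Proof.* Both $b$ and $n-\frac12\log P$ are eventually constant. By (1), $q\to\infty$ for irrational $\lambda$, and $q$ grows exponentially in $n$ if $\lambda$ is also not Liouville. For rational $\lambda$, eventually $q=q'$. Apply Theorems 1 and 2. ∎

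**Remark 1.** Bounds (4a) and (4e) are due to Chen [6], [7]. Bounds (4c) and (4f) tighten bounds in [6]–[8], and (4b) is closely related to the first bound of [8, Lemma 1]. We prove all six together.

**Remark 2.** Our constants are large, so we claim no numerical gain over [1] at moderate SNR. The exponents $1/12$ and $224$ do not match, nor do the precisions $2^{-n/4}$ and $2^{-n}$. It is the order of the threshold in Corollary 1 that is determined.

## IV. Achievability Scheme

### A. Codebook construction

We describe the signals at a receiver by a list of pairs $(\rho,t)$, where $\rho$ is a *load* in bits and $t$ is a *level*. A list is *admissible at receiver $i$* if every nonempty sublist has total load at most $(t_{\max}-\pi_i)^+$, where $t_{\max}$ is the highest level in that sublist. Put
$$a_0=\min(a_1,\pi_2),\qquad L_i=\min\{A_i,B_i,(T_i+\sigma_i)/2\}.$$

**Lemma 2.** After possibly exchanging the users, every point of $\mathcal R$ is dominated by a point $(\pi_1+s+c_1,\ \pi_2-s+c_2)$ with $0\le s\le\nu_1$, $c_1,c_2\ge0$ and $c_1+c_2\le n$, for which these lists are admissible:
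$$\begin{aligned}
\text{receiver 1: }&(c_1,T_1),\ (c_1,L_1),\ (c_2,a_2),\ (s,a_0+e_1);\\
\text{receiver 2: }&(c_2,T_2),\ (c_2,L_2),\ (c_1,a_1).
\end{aligned} \tag{5}$$

*Proof.* Put $x_i=R_i-\pi_i$, $\alpha_i=(A_i-\pi_i)^+$, $\beta_i=(B_i-\pi_i)^+$ and $\gamma_i=(a_j-\pi_i)^+$. Then $\min(\alpha_i,\beta_i)\le\gamma_i\le\max(\alpha_i,\beta_i)=\tau_i$, and (4) becomes
$$\begin{gathered}
x_i\le\alpha_i,\qquad x_i\le\max(\nu_i,\beta_i),\qquad 2x_i\le\tau_i+\nu_i,\\
x_1+x_2\le\min(\gamma_1,\gamma_2,\beta_1+\beta_2),\qquad 2x_i+x_j\le\tau_i .
\end{gathered} \tag{6}$$

*Reduction.* We may assume $x_1+x_2\ge0$ and $x_j\ge-\nu_i$ for both $i$. Indeed, if both coordinates are nonpositive, move to $(0,0)$. If $x_1>0$ and $x_2<-\min(x_1,\nu_1)$, raise $x_2$ to that value; the opposite case is symmetric.

To check that (6) is preserved, note that the new sum is $(x_1-\nu_1)^+$. It is at most $\min(\alpha_1,\beta_1)$, and also at most $(A_1-\sigma_1)^+\le\gamma_2$. Moreover $2x_1+x_2=\max(x_1,2x_1-\nu_1)\le\tau_1$ and $x_1+2x_2\le\gamma_2\le\tau_2$.

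*Choice of rates.* The interval $[\max(x_1-\beta_1,-x_2),\ \min(x_1,\beta_2-x_2)]$ is nonempty. Let $s$ be its point nearest to zero. Exchanging the users negates the interval, so assume $s\ge0$. Put $c_1=x_1-s$ and $c_2=x_2+s$. Then $0\le c_i\le\beta_i$, $s\le\nu_1$, and $c_1+c_2\le\min(\gamma_1,\gamma_2)\le n$.

If $s>0$ and $c_2>0$, then $c_1=\beta_1<x_1\le\nu_1$. Now $\nu_1>0$ forces $\sigma_1=\Delta>0$ and $e_2>0$. Therefore $\beta_2=a_2-\Delta$, $\alpha_2=\tau_2=a_2$ and $\gamma_2=B_1^+\le\Delta$. In this case
$$s+c_1+c_2\le\nu_1+\beta_2\le\gamma_1,\qquad 2c_2+c_1\le\beta_2+\gamma_2\le\tau_2. \tag{7}$$

*Receiver 1.* The four values of $(t-\pi_1)^+$ are $\tau_1$, $\min\{\alpha_1,\beta_1,(\tau_1+\nu_1)/2\}$, $\gamma_1$ and $\min(\alpha_1,\nu_1)$. A sublist containing the first entry has load at most $2x_1+x_2\le\tau_1$. Sublists of the second and fourth entries have load $c_1$, $s$ or $x_1$. They are covered by $c_1\le\beta_1$, $s\le\nu_1$ and the first line of (6).

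Any other sublist contains the third entry. If $c_2=0$, that entry can be dropped. Otherwise the load is at most $\gamma_1$, by (6) when $s=0$ and by (7) when $s>0$.

*Receiver 2.* Since $c_1+c_2\le\gamma_2$, it suffices to show $2c_2+c_1\le\tau_2$ and $c_2\le\min(\alpha_2,\beta_2)$. These are immediate if $c_2=0$. They follow from (6) if $s=0$, and from (7) and $\alpha_2=\tau_2$ otherwise. ∎

**Layers.** Fix $r=800$. The signal consists of at most five independent *layers*, and each layer consists of $r$ i.i.d. *strands*. Write $[Q]=\{0,\dots,Q-1\}$. All digits below are independent and uniform. Message digits are denoted $v$ and jamming digits $u$.

There are three *plain layers*, indexed by $k=0,1,2$, with rates $c_0'=s$, $c_1'$ and $c_2'$. A strand of layer $k$ has two digits $v,u\in[Q_k]$, where $Q_k=\lfloor2^{c_k'/r}\rfloor$.

Let $q_0$ be a large absolute constant. If $n<4$ or $q<q_0$, take $c_1'=c_2'=0$ and use no other layers. This discards at most $n=O(G)$ bits.

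Otherwise put $\eta=\log q$, so that $|\Delta|\le2\eta$. Choose $K\in\{\lfloor q^{1/10}\rfloor,\lfloor q^{1/12}\rfloor\}$ and $M=K^2$ such that
$$|\Delta+\log M|\ge\eta/100,\qquad|\Delta+2\log M|\ge\eta/100. \tag{8}$$
This is possible for large $q_0$, because the sets $\{1/5,2/5\}$ and $\{1/6,1/3\}$ are at distance $1/30$. Note that $\eta/7\le\log M\le\eta/5$.

We add two *chain layers*, which we describe for $c_2\ge c_1$. If $c_1>c_2$, exchange the users in everything concerning these layers. About layer 0, those arguments use only $s\le2\eta$.

Let $w$ and $w'$ be the largest multiples of $r\log M$ not exceeding $(c_1-20\eta)^+$ and $(c_2-c_1-20\eta)^+$, respectively. Set
$$c_1'=c_1-w,\qquad c_2'=c_2-w-w'.$$
Then $c_1'\le c_2'\le40\eta+2r\log M\le r\eta$, and so
$$Q_1,Q_2\le\min(q,2^{n/r}). \tag{9}$$

A chain strand has digits $v_{1,k}\in[\mu]$, $u_{1,k}\in[\max(\mu,K)]$ and $v_{2,k},u_{2,k}\in[M]$ for $0\le k<\ell$. Digits with other indices are zero.

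- The first chain layer has $\mu=M$ and $r\ell\log M=w$. It carries rate $w$ for each user.
- The second has $\mu=1$ and $r\ell\log M=w'$. It carries rate $w'$ for user 2.

A chain layer with $\ell=0$ is omitted.

**Outer code.** User $i$ also has a private symbol $S_i$, uniform on $[-1,1]$. Let $V_i$ consist of $S_i$ and all message digits of user $i$. The message digits of plain layers 0 and 1 belong to user 1, those of plain layer 2 to user 2, and $v_{i,k}$ to user $i$.

We use the inner bound of [2]. Its strong-secrecy form is also known [16], and we recall the argument.

**Lemma 3.** Let $(V_1,X_1)$ and $(V_2,X_2)$ be independent single-letter pairs with $|X_i|\le1$. Then rates arbitrarily close to $[I(V_i;y_i)-I(V_i;y_j|V_j)]^+$, $i=1,2$, are achievable with strong secrecy.

*Proof.* Draw $2^{NR_i}$ bins of $2^{NR_i'}$ i.i.d. words, where $R_i'>I(V_i;y_j|V_j)$ and $R_i+R_i'<I(V_i;y_i)$. Send a random word of the message bin through $P_{X_i|V_i}$. A user of rate zero sends an i.i.d. word.

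Averaged over the other codebook, the channel to receiver $i$ is memoryless, so the mean error probability vanishes. Reveal $V_j^N$ to receiver $j$. By Jensen's inequality, as in [17], the mean leakage is at most $\mathbb E\log(1+2^{\imath-NR_i'})$, where $\imath$ is the $N$-letter information density of $V_i\to(y_j,V_j)$. Bounded inputs and Gaussian noise give this density finite exponential moments, so the bound vanishes by a Chernoff estimate. Some pair of codebooks makes both errors and both leakages small. ∎

### B. Encoding

Each strand has a public weight $\theta\in[-1,1]$, to be fixed in Lemma 5. Transmitter $i$ sends
$$X_i=\frac16\Big(\frac{S_i}{g_{ij}}+\sum_{\text{strands}}\frac\theta r\,X_i^{\rm strand}\Big).$$
The *received value* of a strand at receiver $i$ is $g_{ii}X_i^{\rm strand}+g_{ji}X_j^{\rm strand}$.

In plain layers $k=0,1$, take
$$X_1^{\rm strand}=\frac{2^{a_k}v}{g_{12}Q_k},\qquad X_2^{\rm strand}=\frac{2^{a_k}u}{g_{22}Q_k}.$$
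Plain layer 2 is defined in the same way with the users exchanged.

The unintended receiver sees only $2^{a_k}(v+u)/Q_k$. At receiver $i$, the variables $v/Q_i$ and $u/Q_i$ of layer $i$ have coefficients of moduli $2^{A_i}$ and $2^{B_i}$, with ratio $\lambda$. The jamming term of layer 0 has modulus at most one at receiver 1, since $s>0$ implies $a_0\le\pi_2=e_2$.

In a chain layer, put $\chi=\lambda\mu M$ and $\kappa=2^{a_1}q^{-3}\max(1,|\chi|)^{-\ell}$, and take
$$X_1^{\rm strand}=\frac\kappa{g_{12}}\sum_k\chi^k(v_{1,k}+\mu u_{2,k}),\qquad
X_2^{\rm strand}=\frac\kappa{g_{22}}\sum_k\chi^k(u_{1,k}+\lambda\mu v_{2,k}).$$
Let $\zeta$ be whichever of $\chi,1/\chi$ has modulus below one. By (2) and (8),
$$q^{-2}\le|\zeta|\le q^{-1/100}. \tag{10}$$
Every strand input thus has modulus at most one, so $|X_i|\le1$. The two transmitters use disjoint sets of digits.

The received values of a chain strand are $\frac{\kappa g_{11}}{\chi g_{12}}\Pi_1$ at receiver 1 and $\frac\kappa M\Pi_2$ at receiver 2, where
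$$\begin{aligned}
\Pi_1&=\sum_{k=0}^\ell\chi^k(v_{1,k-1}+\mu z_{1,k}),& z_{1,k}&=v_{2,k-1}+u_{2,k-1}+Mu_{1,k},\\
\Pi_2&=\sum_{k=0}^\ell\chi^k(v_{2,k-1}+Mz_{2,k}),& z_{2,k}&=v_{1,k}+u_{1,k}+\mu u_{2,k}.
\end{aligned} \tag{11}$$
This is the purpose of the chain. Apart from one end position, each nonconstant unintended message digit is added to a uniform variable whose range is at least $K$ times its own. That variable is formed from the jamming digits of both transmitters.

To quantify this, at receiver $i$ call the digits $v_{j,k}$ *frozen*. When $i=2$ and $\mu=1$, freeze the $u_{1,k}$ as well. Given the frozen digits, the vector $z_i=(z_{i,k})_k$ is uniform on $N_i$ values, where
$$N_1=N_2=M^{2\ell}\quad(\mu=M),\qquad N_1=(MK)^\ell,\ \ N_2=M^\ell\quad(\mu=1).$$
Unfreezing enlarges the range of $z_{1,\ell}$ by a factor of at most 2, and that of any other coordinate by at most $1+1/K$. Hence
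$$H(z_i\mid\text{frozen digits})=\log N_i,\qquad H(z_i)\le\log N_i+O(1+\ell/K). \tag{12}$$

### C. Decoding

By Lemma 3, reliability reduces to a lower bound on $I(V_i;y_i)$. The main step is to bound $H(\bar Y_i)$ from below.

Modify the lists (5) as follows. Replace $c_1,c_2$ by $c_1',c_2'$. For each chain layer, add an entry at level $T_i-13\eta$. Its load is $3w$ for the first chain layer. For the second, it is $3w'/2$ at receiver 1 and $2w'$ at receiver 2. In each case the load is $r\log N_i$ plus the rate that the layer carries for user $i$.

*The modified lists are admissible.* Only sublists containing a chain entry need checking. If there is such an entry, then $c_2'\ge20\eta$. Let $E_i$ be the total load at receiver $i$. The modification leaves $E_2$ unchanged and increases $E_1$ by $w'/2$. By (3),
$$E_1\le s+(2c_2+c_1)-(c_2'-c_1')\le\tau_1+4\eta-(c_2'-c_1').$$
If $w'>0$, then $c_2'-c_1'\ge20\eta$. So $E_i\le\tau_i$ in all cases, which covers sublists containing $(c_i',T_i)$. Any other sublist has load at most
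$$E_i-c_i'\le\tau_i+4\eta-c_2'\le\tau_i-16\eta,$$
which is allowed by the level of a chain entry.

Each entry belongs to one layer. At receiver $i$, plain layer $i$ has two entries. Layer 0 has none at receiver 2, and every other layer has one. Define
$$F_{\rho,t}(\varepsilon)=2^{-\rho}+\min(1,\varepsilon2^{-t})^2.$$

**Lemma 4.** Fix a receiver $i$ and a layer, and draw the layer's digits twice independently. Let $\Lambda$ be the largest, over the $r$ strands, of the absolute difference between the two received values. For all $\varepsilon>0$,
$$\Pr(\Lambda\le\varepsilon)\le C\prod F_{\rho,t}(\varepsilon),$$
where the product runs over the entries of that layer.

*Proof. A plain layer with one entry.* Suppose a digit in $[Q]$, with $Q=\lfloor2^{\rho/r}\rfloor$, has a coefficient of modulus $2^t/Q$. Conditioning on all other digits gives
$$\Pr(\Lambda\le\varepsilon)\le\min(1,2\varepsilon2^{-t}+1/Q)^r\le CF_{\rho,t}(\varepsilon). \tag{13}$$

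*Plain layer $i$.* Write $Q=Q_i$, $\rho=c_i'$ and $\delta=\varepsilon Q2^{-T_i}$. The claim is trivial for $\rho=0$, so we may use (9). In each strand the event is $|d+\xi d'|\le\delta$, where $d,d'$ are independent digit differences, of modulus below $Q$. There are three cases.

1. Suppose $\delta\ge1/2$. Each strand has probability at most $(2\delta+1)/Q\le4\varepsilon2^{-T_i}$. Thus $\Pr(\Lambda\le\varepsilon)\le C\min(1,\varepsilon2^{-T_i})^4$, which suffices because $L_i\le T_i$.

2. Suppose $\delta<1/2$ and every solution has $d=0$. The probability that $d=0$ in all strands is $Q^{-r}\le CF_{\rho,T_i}(\varepsilon)$. By (13) at level $\min(A_i,B_i)\ge L_i$, the conditions on $d'$ have probability at most $CF_{\rho,L_i}(\varepsilon)$.

3. Suppose $\delta<1/2$ and some solution has $d\ne0$. Then $0<|d'|<q$, so $\delta>2^{-n/4}$ by the minimality of $q$. Also $|\xi|Q>1/2$, so $|\Delta|\le1+n/r$. By (3),
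$$L_i\le T_i-\frac{n-|\Delta|}2\le T_i-\frac n4-\frac nr+1\le\log\varepsilon+1.$$
Hence $F_{\rho,L_i}(\varepsilon)\ge1/4$, and (13) at level $T_i$ suffices.

*A chain layer.* Let $\rho$ be its load. Consider one strand, and condition on the second draw and on the frozen digits of the first. Put $\hat\Pi=\Pi_i$ if $|\chi|<1$, and $\hat\Pi=\chi^{-\ell}\Pi_i$ otherwise.

By (11), $\hat\Pi$ is an integer polynomial in $\zeta$ of degree at most $\ell$. Its coefficient vector is uniform on $2^{\rho/r}$ values, any two of which differ by less than $M^3$ in each coordinate. We claim that, for all real $y$ and all $\delta>0$,
$$\Pr(|\hat\Pi-y|\le\delta)\le\max\{2^{-\rho/r},\ \min(1,q^6\delta)^{1/400}\}. \tag{14}$$

First let $\delta<q^{-2\ell}/4$. Let $\zeta_0$ be the rational number obtained from $\zeta$ by replacing $\xi$ with $p/q$. Then $|\zeta_0|\le1/2$ and $|\zeta-\zeta_0|\le2^{-n/4}$. The reduced denominator of $\zeta_0$ lies between $q/M^2\ge M^3$ and $qM^2\le q^2$.

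Let $D$ be the difference of the polynomials given by two distinct coefficient vectors. The denominator of $\zeta_0$ cannot divide the leading coefficient of $D$. Hence $D(\zeta_0)\ne0$, and so $|D(\zeta_0)|\ge q^{-2\ell}$. Since $n\ge r\ell\log M\ge800\ell\eta/7$,
$$|D(\zeta)-D(\zeta_0)|\le4M^32^{-n/4}\le4M^3q^{-28\ell}\le q^{-2\ell}/2.$$
Distinct vectors therefore give values at least $q^{-2\ell}/2$ apart. This proves (14) in this range.

Now let $q^{-2\ell}/4\le\delta\le q^{-6}$; larger $\delta$ is trivial. Choose the integer $t$ with $q^{-2t-6}<\delta\le q^{-2t-4}$. Then $1\le t\le\ell$. Condition on all digits except the $u_{2,k}$. After possibly reversing their order, these enter $\hat\Pi$ through $\sum_{k<\ell}\zeta^ku_{2,k}$, times a factor of modulus at least $|\zeta|$. By (10), the event confines this sum to an interval of length at most $|\zeta|^t$.

Given the preceding digits, each of the first $t$ digits then has at most $2+2M|\zeta|$ possible values. The probability is therefore at most
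$$(2/M+2|\zeta|)^t\le q^{-t/200}\le(q^6\delta)^{1/400}.$$
This proves (14).

Finally, $A_1\ge T_1-2\eta$ and $a_1\ge T_2-2\eta$. So the received value is $\hat\Pi$ times a factor of modulus at least $2^{T_i}q^{-7}$. Raising (14) to the power $r=800$ gives $\Pr(\Lambda\le\varepsilon)\le F_{\rho,T_i-13\eta}(\varepsilon)$. ∎

**Lemma 5.** There are weights for which $H(\bar Y_i)\ge\pi_i+E_i-C$ for both $i$.

*Proof.* Draw the weights independently and uniformly from $[-1,1]$. Let $\bar Y_i'$ arise from an independent draw of the digits and private symbols, with the same weights. Let $\Lambda^*$ be the maximum of $\Lambda$ over the layers.

If $\bar Y_i=\bar Y_i'$, the outputs before rounding differ by less than one. Given the digits, this difference is affine in $S_i$ with slope of modulus $2^{e_i}/6$. It is affine in one of the weights with slope of modulus $\Lambda^*/(6r)$. Therefore
$$\Pr(\bar Y_i=\bar Y_i')\le C\,\mathbb E\frac1{\max(2^{\pi_i},\Lambda^*)}=C\int_{2^{\pi_i}}^\infty\Pr(\Lambda^*\le\varepsilon)\frac{d\varepsilon}{\varepsilon^2}.$$

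The layers are independent. Apply Lemma 4 and expand the product of the at most six factors $F$. Each term corresponds to the sublist on which the second summand of $F$ is chosen. A nonempty sublist with load $\rho$ and highest level $t$ contributes at most
$$C2^{\rho-E_i}\int_{2^{\pi_i}}^\infty\min(1,\varepsilon2^{-t})^2\frac{d\varepsilon}{\varepsilon^2}\le2C\,2^{\rho-E_i-\max(\pi_i,t)}\le2C\,2^{-E_i-\pi_i},$$
by admissibility. The empty sublist obeys the same final bound.

By Markov's inequality, some choice of weights makes the collision probability $O(2^{-E_i-\pi_i})$ at both receivers. Entropy is at least minus the logarithm of the collision probability. ∎

Fix such weights. Let $\Xi_i$ consist of the following variables, over all strands:

- the sums $v+u$ of the plain layers that carry message $j$;
- the jamming digits of plain layer $i$;
- the vectors $z_i$ of the chain layers.

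Given $(V_i,\Xi_i)$, the only unknown terms at receiver $i$ are $S_j$ and, for $i=1$, the jamming of layer 0. Both are bounded, so
$$H(\bar Y_i|V_i,\Xi_i)=O(1). \tag{15}$$

A sum of two digits in $[Q]$ has entropy at most $\log Q+1$. The error terms in (12) total $O(1+n/K)=O(G)$. Thus $H(\Xi_1)\le E_1-s-c_1+O(G)$ and $H(\Xi_2)\le E_2+s-c_2+O(G)$. Lemma 5 and (15) give
$$I(V_1;\bar Y_1)\ge\pi_1+s+c_1-O(G),\qquad I(V_2;\bar Y_2)\ge\pi_2-s+c_2-O(G). \tag{16}$$

### D. Analysis of Security

The pair $(V_j,\Xi_i)$ is independent of $V_i$. By (15),
$$I(V_j;\bar Y_i|V_i)\le I(V_j;\Xi_i)+O(1).$$
The mutual information on the right is a sum over strands. A plain strand contributes at most $H(v+u)-H(u)\le1$. A chain strand contributes $O(1+\ell/K)$ by (12), since the frozen digits include the message digits of user $j$. Hence
$$I(V_j;\bar Y_i|V_i)=O(G). \tag{17}$$
By Lemma 1(b), (16) and (17) also hold for the Gaussian outputs. Lemmas 2 and 3 now prove part 1 of Theorem 1. ∎

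## V. The Outer Bound

Fix a sequence of reliable, weakly secure codes. In this section and the next, entropies are divided by $N$. The symbol $\lesssim$ means inequality up to $O(1)$ and a term that vanishes as $N\to\infty$. We say that $S$ *determines* $Z$ if $H(Z|S)\lesssim0$.

For real $d$, write $X_i[d]=\lfloor2^dX_i\rfloor$. The parts of the two inputs above level $t$ at receiver $i$ are
$$U_i(t)=X_i[n_i-t],\qquad J_i(t)=X_j[m_j-t].$$
Lemma 1(a) gives the following facts.

- $H(X_i[d]\mid X_i[d'])\lesssim(d-d')^+$ and $H(X_i[0])\lesssim0$.
- For $t\ge0$, $H(\bar Y_i|U_i(t),J_i(t))\lesssim t$. Also, $\bar Y_i$ together with either of $U_i(t),J_i(t)$ determines the other.
- $\bar Y_i$ determines $U_i(a_j)$ and $J_i(a_j)$, since one of them is $X_1[0]$ or $X_2[0]$. Equivalently, $\bar Y_j$ determines $U_i(A_i)$ and $J_i(B_i)$.

Fano's inequality, secrecy and Lemma 1(b) give $R_i\lesssim I(W_i;\bar Y_i)$ and $I(W_i;\bar Y_j,W_j)\lesssim0$. Consequently, for every discrete $Z$,
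$$I(W_i;Z)\lesssim H(Z|\bar Y_j,W_j). \tag{18}$$

For $t\ge0$, put $f_i(t)=I(W_i;U_i(t))$ and $\phi_i(t)=H(J_i(0)|J_i(t))$. Reveal $U_i(t)$ and $J_i(t)$ to receiver $i$. By the independence of the transmitters, they carry information $f_i(t)$ about $W_i$. Conditioning further on $U_i(0)$ shows that $H(\bar Y_i|U_i(t),J_i(t),W_i)\gtrsim\phi_i(t)$. Hence
$$R_i\lesssim f_i(t)+t-\phi_i(t). \tag{19}$$
In particular $R_i\lesssim f_i(0)$, so $U_i(0)$ determines $W_i$.

For $t,t'\ge0$ we have four further inequalities:
$$\begin{aligned}
f_i(t')&\lesssim(A_i-t')^+, && &&\text{(20)}\\
f_i(t')&\lesssim\phi_i(t)+(\sigma_i-t')^+ &&\text{if }t\ge B_i, &&\text{(21)}\\
R_j+H(U_j(0)|J_i(t),W_j)&\lesssim\phi_i(t)+\pi_j &&\text{if }t\ge a_j, &&\text{(22)}\\
f_i(t')+R_j&\lesssim\phi_i(t)+\pi_j+(\pi_i-t')^+ &&\text{if }t\ge\max(a_j,B_i). &&\text{(23)}
\end{aligned}$$

Inequality (20) follows from (18), since $\bar Y_j$ determines $U_i(A_i)$.

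For (21), $\bar Y_j$ determines $J_i(t)$, so revealing $J_i(0)$ to it costs at most $\phi_i(t)$. Together they determine $U_j(\pi_j)$, and hence $X_i[m_i-\pi_j]$. The remaining entropy of $U_i(t')$ is $\lesssim(e_i+\pi_j-t')^+$. Apply (18).

For (22), $\bar Y_i$ determines $J_i(t)$, so $H(W_j|J_i(t))\gtrsim R_j$. Since $U_j(0)$ determines $W_j$, the left side is $\lesssim H(U_j(0)|J_i(t))\lesssim\phi_i(t)+\pi_j$.

For (23), $\bar Y_j$ determines $J_i(t)$, and $(\bar Y_j,U_j(0))$ determines $X_i[m_i]$. So (18) gives $f_i(t')\lesssim H(U_j(0)|J_i(t),W_j)+(\pi_i-t')^+$. Add (22).

Five of the six bounds now follow, each up to $O(1)$.

- **(4a).** Use (20) with $t'=0$.
- **(4b).** Use (19) and (21) with $t=t'=\max(\sigma_i,B_i)$.
- **(4c) and (4f).** By (19) and (20), $R_i\lesssim T_i-\phi_i(T_i)$. Add (21) or (23), respectively, with $t=T_i$ and $t'=0$.
- **(4d).** Use (19) with $t=\max(\pi_i,a_j)$. If $t\ge A_i$, then $f_i(t)\lesssim0$, and we add (22). Otherwise $B_i\le a_j\le t$, and we add (23) with $t'=t$.

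For **(4e)**, let $t_i=\max(\pi_i,B_i)$, and abbreviate $U_i=U_i(t_i)$ and $J_i=J_i(t_i)$. The output $\bar Y_j$ determines $J_i$, and $(\bar Y_j,U_j)$ determines $J_j$. By (18), $I(W_i;J_j)\lesssim H(U_j|J_i,W_j)$. Therefore
$$f_i(t_i)\le I(W_i;J_j)+I(W_i;U_i|J_j)\lesssim H(U_j|J_i,W_j)+H(U_i|J_j)-H(U_i|J_j,W_i).$$
On summing over $i$, the terms conditioned on messages cancel. Moreover $H(U_i|J_j)\lesssim\phi_j(t_j)$, because $n_i-t_i\le m_i$. Summing (19) over $i$ gives $R_1+R_2\lesssim t_1+t_2$.

All coefficients and right sides in (4) are nonnegative, so part 2 of Theorem 1 follows. ∎

## VI. The Loss Near a Fraction

We use two published inequalities for independent, finitely valued random elements of an abelian group. The first is submodularity [18]:
$$H(X+Y+Z)-H(Y+Z)\le H(X+Y)-H(Y). \tag{24}$$
The second is [13, Theorem 14]. For nonzero integers $k_1,k_2$,
$$H(k_1X+k_2Y)-H(X+Y)\le\big(7\lfloor\log|k_1|\rfloor+7\lfloor\log|k_2|\rfloor+2\big)\big(2H(X+Y)-H(X)-H(Y)\big). \tag{25}$$

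**Lemma 6.** Let $X,Y\in\mathbb Q^N$ be independent and finitely valued, and let $t=k_1/k_2$ with $1\le|k_1|,|k_2|\le q'$. Put $\omega=8(28\lfloor\log q'\rfloor+5)$, and let $\Sigma_k$ be a sum of $k$ independent copies of $X$. Then
$$H(tX+Y)-H(Y)\le2^\omega\big(H(X+Y)-H(Y)\big)+\tfrac18H(\Sigma_{2^\omega}).$$

*Proof.* By telescoping, some power of two $k<2^\omega$ satisfies $H(\Sigma_{2k})-H(\Sigma_k)\le H(\Sigma_{2^\omega})/\omega$. Let $\Sigma,\Sigma'$ be independent copies of $\Sigma_k$. By (25),
$$H(t\Sigma+\Sigma')-H(\Sigma')\le\tfrac18H(\Sigma_{2^\omega}).$$
Adding independent variables cannot decrease entropy. With (24), this gives
$$H(tX+Y)\le H(t\Sigma+\Sigma'+Y)\le H(t\Sigma+\Sigma')-H(\Sigma')+H(\Sigma'+Y).$$
Finally, repeated use of (24) gives $H(\Sigma'+Y)-H(Y)\le k(H(X+Y)-H(Y))$. ∎

*Proof of Theorem 2.* Here $\lesssim$, and hence "determines", allows an error $O(1+b+\log q')$. Put
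$$\hat X_1=\lfloor g_{12}X_1\rfloor,\quad\hat X_2=\lfloor g_{22}X_2\rfloor,\quad Z_1=k_1\hat X_1+k_2\hat X_2,\quad Z_2=\hat X_1+\hat X_2.$$
We take $(k_1,k_2)=(p',q')$ if $\xi=\lambda$, and $(q',p')$ otherwise.

Because $|\xi-p'/q'|\le2^{-n}$, the output $\bar Y_1$ differs from a multiple of $Z_1$ by an error of root mean square $2^{O(1+b)}$. The multiplier has modulus between $2^{-b}/q'$ and $2^b$. By Lemma 1(a), $Z_i$ and $\bar Y_i$ determine each other. Also $H(Z_i)\lesssim n$, and $\hat X_i$ determines $W_i$.

Let $D_i=H(Z_i|W_i)-H(\hat X_j)\ge0$ and $D=D_1+D_2$. Reliability and (18) give
$$\begin{aligned}
R_i&\lesssim I(W_i;Z_i)\lesssim n-H(\hat X_j)-D_i,\\
R_i&\lesssim H(\hat X_i|Z_j,W_j)=H(\hat X_j|W_j)-D_j,\\
R_j&\lesssim H(\hat X_j)-H(\hat X_j|W_j).
\end{aligned}$$
Adding these,
$$2R_i+R_j\lesssim n-D. \tag{26}$$

Next, as in [6], sum the inequalities $R_i\lesssim I(W_i;Z_i)-I(W_i;Z_j)$. The unconditional entropies cancel, leaving
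$$R_1+R_2\lesssim\sum_i\big[H(Z_j|W_i)-H(Z_i|W_i)\big]\le\sum_i\big[H(Z_j|W_i)-H(\hat X_j)\big].$$

Apply Lemma 6 conditionally on each value of $W_i$. Take $Y=\hat X_j$, and take $X$ to be the multiple of $\hat X_i$ for which $X+Y$ is proportional to $Z_i$. With $t=k_2/k_1$, the variable $tX+Y$ is proportional to $Z_j$. The power constraint and Lemma 1(a) give $H(\Sigma_{2^\omega})\le n+b+\omega+O(1)\lesssim n$. So the $i$th bracket is $\lesssim2^\omega D_i+n/8$, and
$$2R_i+R_j\le2(R_1+R_2)\lesssim2^{\omega+1}D+n/2. \tag{27}$$

The convex combination of (26) and (27) that eliminates $D$ is
$$2R_i+R_j\lesssim n-\frac n{2+2^{\omega+2}}.$$
Since $2+2^{\omega+2}\le(2q')^{224}$, the theorem follows. ∎

## VII. Conclusion

An explicit polygon approximates the secrecy capacity region of the two-user Gaussian interference channel within $O(1+nq^{-1/12})$ bits at all real gains. The gap is an absolute constant unless the cross ratio is exponentially close, in $n$, to a fraction of height polynomial in $n$. At fractions whose height is at most a small power of $n$, with links of comparable strength, the capacity region falls short of the polygon by an unbounded amount. The exact power of the height that governs this loss is not determined here.
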